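# Tollstar: Instance-Optimal Re-expansion for Softmin Search

Claude

*Autonomous unpublished manuscript*

## Abstract

With a consistent heuristic, A\* expands no state twice. Its softened counterpart, Softstar, sums over paths and returns to the same states many times. We ask how many of these expansions are necessary, and whether the heuristic should decide their order. We answer both questions for symmetric transition costs. Every order based on distance plus a fixed multiple of the heuristic can be worse than the best order by an unbounded factor, even when the heuristic is exact. We give an algorithm, *Tollstar*, that orders by distance alone and uses the heuristic only to prune. If any sequence of $N$ expansions certifies relative error $\epsilon$, Tollstar certifies $4\epsilon$ with $O(N\log(2+\Delta))$ expansions, where $\Delta$ is the heuristic's error at the start state. As $\epsilon\to0$, no order beats unguided search by more than a factor of two, and this constant is sharp.

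## 1 Introduction

Maximum entropy inverse optimal control [15] predicts behavior with a distribution over paths, and inference requires the total weight of those paths. Monfort et al. [11] approximate this total with Softstar, which adapts A\* by replacing minima with softmins. A state re-enters its queue whenever another path reaches it, so the running time depends on how often states are expanded. The optimal efficiency theorem for A\* [2] does not address such repetitions, nor does work on choosing small state sets [9].

Repeated expansion has been studied as Gauss–Seidel relaxation and as the push operation [1]. For symmetric nonnegative iteration matrices, Varga [14] showed that no permutation makes a sweep asymptotically better than two Jacobi sweeps. His orders visit all states equally often. Nutini et al. [12] and Frommer and Szyld [7] bound the work of greedy orders from above, without a lower bound for competing orders. Florescu, Peres and Rácz [5], extending an energy argument of Paterson et al. [13], prove a general upper bound for controlled diffusion and matching bounds on particular graphs, including lattices and regular trees.

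We determine the optimal trade-off between expansions and certified error, up to absolute constants, for every symmetric instance and every consistent heuristic. A small change to Softstar attains it. The main tool is a sharp limit on the progress that any sequence of expansions can make.

Tollstar uses two existing ideas. Leaving weight at a state to limit exploration comes from the divisible sandpile [10] and $\ell_1$-regularized PageRank [6]. Ordering by distance while searching for a pruning level under a budget comes from IBEX [8]. Our analysis by decreasing thresholds also resembles the threshold decay framework used in [3]. That work solves whole linear systems with operations other than expansions, so our lower bounds do not apply to it.

## 2 Background

### 2.1 State-space graphs and soft distances

Let $V$ be a finite set of non-goal states with start $s$, and let $\delta_s$ be the indicator vector of $s$. Put $A_{vw}=e^{-cost(v,w)}$ and $q_v=e^{-cost(v,\mathrm{goal})}$, with weight zero for missing edges. Self-loops are allowed. We assume that the graph on $V$ is connected and has an edge, that $q\neq0$, and that $A$ has spectral radius below one. Then $G=(I-A)^{-1}$ has positive entries, and

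$$D=G\delta_s=e^{-d_{\rm soft}},\qquad H^*=Gq=e^{-h_{\rm soft}},\qquad Z=q^\top D$$

are the forward weights, the backward weights and the total weight of paths to the goal.

**Throughout, $A$ is symmetric.** This also covers costs $c(v,w)+\chi(w)-\chi(v)$ with $c$ symmetric and $\chi$ known: use $c$, and add $\chi(v)$ to the goal cost and the heuristic at $v$. An example is a navigation grid that charges for the cell entered.

We write the heuristic as $H=e^{-\hat h_{\rm soft}}>0$ and assume that it is *consistent*, meaning $H\ge q+AH$. This implies $H\ge H^*$. Vector inequalities are coordinatewise, logarithms are natural, and $\log^+=\max(\log,0)$.

### 2.2 Expansion orders

A search stores the weight $r_v$ waiting at each state and the weight $u_v$ already propagated from it. Initially $r=\delta_s$ and $u=0$. An *expansion* of $v$ removes its waiting weight $p$, adds $p$ to $u_v$, and adds $A_{vw}p$ to every $r_w$. Thus

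$$r=\delta_s-(I-A)u,\qquad y:=D-u=Gr. \tag{1}$$

The estimate $\hat Z=q^\top u$ satisfies $\hat Z\le Z\le\hat Z+H^\top r$. The search *certifies* $\epsilon$ when

$$H^\top r\le\epsilon\hat Z. \tag{2}$$

Up to the parametrization of the tolerance, this is Softstar's stopping test.¹ Softstar expands a state maximizing $r_vH_v$. The *unguided* order, or Gauss–Southwell rule, maximizes $r_v$.

Let $N^*(\epsilon)$ be the length of the shortest expansion sequence that certifies $\epsilon$. This sequence may be chosen with full knowledge of the graph.

¹ As in the error analysis of [11], the queue holds only unpropagated weight. Definition 1 of [11] prints the consistency inequality in the opposite direction. We use the direction that implies admissibility.

## 3 Approach

### 3.1 Challenges and desiderata

Expanding a state too early forces a repetition when more weight arrives. Waiting for all of its weight wastes effort on paths that barely affect $Z$. We seek:

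1. *A lower bound that applies to every order;*
2. *An algorithm that matches it using only local information;*
3. *Constants independent of the graph and the accuracy.*

### 3.2 A speed limit for all orders

For $S\subseteq V$, let $A_S$ be the restriction of $A$ to $S$ and let $G_S=(I-A_S)^{-1}$. Define

$$t=G_S\mathbf 1,\qquad b=t-\mathbf 1=A_St,\qquad W=\sum_{v\in S}t_v,\qquad \phi_v=\phi(b_v),$$

where $\phi(b)=1/\log(1+1/b)$ and $\phi(0)=0$. These quantities depend on $S$. The vector $t$ is known as the torsion or landscape function [4].

Since $\phi(b)=\int_0^1b^z(1+b)^{1-z}dz$ is the logarithmic mean of $b$ and $b+1$, it is increasing and concave, and

$$b\le\sqrt{b(b+1)}\le\phi(b)\le b+1. \tag{3}$$

**Lemma 1** *Let $\kappa\in\{0,1\}$, and let $x$ be a positive vector on $S$ that initially satisfies $(A_Sx)_v\le(1+\kappa/t_v)x_v$ for all $v$. Apply at most $N$ updates, each replacing one coordinate $x_v$ by some $x'_v\in(0,x_v]$ with $(A_Sx)_v\le(1+\kappa/t_v)x'_v$. Then*

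$$\sum_{v\in S}\phi_v\log\frac{x_v^{\rm initial}}{x_v^{\rm final}}\le\begin{cases}2N+W/2&\text{if }\kappa=0,\\ 8N+W&\text{if }\kappa=1.\end{cases}$$

Applying this to the missing weight $y$ gives a measure of progress that can be bounded in both directions.

**Theorem 1** *After any $N$ expansions, every $S\subseteq V$ satisfies*

$$\sum_{v\in S}\phi_v\log(D_v/y_v)\le2N+W/2.$$

*For $S=V$ and the unguided order, the left side is at least $N$.*

### 3.3 The regime of high accuracy

Let $\Phi=\sum_v\phi_v$ for $S=V$, and let $N_0(\epsilon)$ be the number of expansions that the unguided order needs to certify $\epsilon$.

**Theorem 2** *For a fixed instance and heuristic, as $\epsilon\to0$,*

$$\tfrac12\Phi\log(1/\epsilon)-O(1)\le N^*(\epsilon)\le N_0(\epsilon)\le\Phi\log(1/\epsilon)+O(1).$$

The constant $\Phi$ does not depend on the heuristic or the start state. At high accuracy, therefore, no guidance saves more than half of the work. For comparison, on graphs without self-loops the rate of [12] gives an upper bound of about $2W\log(1/\epsilon)$, and $\Phi\le W$.

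The additive terms depend on the instance and can dominate at moderate accuracy. There the heuristic is needed to decide which weight to abandon.

### 3.4 Tollstar: Unguided order with heuristic tolls

Fix a price $\lambda>0$ per expansion. Before expanding a state, Algorithm 1 abandons just enough of its weight to add $\lambda$ to the error bound. If the state holds no more than that, its weight is abandoned without an expansion.

**Algorithm 1** Tollstar at price $\lambda$

```
Input: graph, start s, heuristic H, price λ
Output: estimate Ẑ and error bound R
a ← δ_s;  Ẑ ← 0;  R ← 0
while a ≠ 0 do
    Pop a state v with largest a_v;  p ← a_v;  a_v ← 0
    toll ← min(p, λ/H_v);  R ← R + H_v·toll;  p ← p − toll
    if p > 0 then                              (an expansion)
        Ẑ ← Ẑ + q_v·p
        for each neighbor w of v do a_w ← a_w + A_vw·p
    end
end
return Ẑ, R
```

By consistency, $H^\top a+\hat Z+R$ never increases. Each expansion adds $\lambda$ to $R$, so the algorithm terminates, and its number of expansions $M$ satisfies

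$$M\le R/\lambda,\qquad \hat Z\le Z\le\hat Z+R. \tag{4}$$

Each pop can be charged to a queue insertion. An expansion therefore costs $O(1)$ priority queue operations per neighbor, as in Softstar.

### 3.5 The price of an approximation set

For $w\notin S$, let $\xi_w$ be the total weight of paths from $s$ to $w$ whose earlier states all lie in $S$. Put $\xi=0$ on $S$. Then $X(S)=H^\top\xi$ is the error bound that [11, Theorem 2] assigns to the approximation set $S$. We pair it with

$$L_\lambda(S)=\sum_{v\in S}\left(t_v+\phi_v\log^+\frac{D_vH_v}{\lambda t_v^2}\right),$$

which measures the expansions needed inside $S$. Tollstar competes with every set (Lemma 2), and every order yields a good set (Lemma 3).

**Lemma 2** *For every $S\subseteq V$, Algorithm 1 returns $R\le X(S)+41\lambda L_\lambda(S)$.*

**Lemma 3** *Suppose that $N\ge1$ expansions end with $H^\top r=B$. Then $S=\{v:u_v\ge D_v/2\}$ satisfies, for every $\lambda>0$,*

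$$X(S)\le2B,\qquad L_\lambda(S)\le36N+14N\log\Big(1+\frac{B}{7\lambda N}\Big)\le36N+\frac{2B}{\lambda}.$$

Together these determine the optimal trade-off between work and error.

**Theorem 3** *Let $\mathrm{OPT}_\lambda$ be the minimum of $\lambda N+H^\top r$ over all expansion sequences, where $N$ is the length of the sequence. Let $E_\lambda=\min_S\{X(S)+\lambda L_\lambda(S)\}$. Then*

$$E_\lambda/36\le\mathrm{OPT}_\lambda\le\lambda M+R\le82E_\lambda.$$

### 3.6 Optimal efficiency guarantee

It remains to choose the price for a given tolerance. Let $\bar Z$ be any known upper bound on $Z$, and put $\Delta=\log(\bar Z/Z)$. The choice $\bar Z=H_s$ is always available and gives $\Delta=h_{\rm soft}(s)-\hat h_{\rm soft}(s)$.

For a budget $K$, *trial $i$* runs Algorithm 1 with $\lambda=168\,\epsilon\,2^{-i}\bar Z/K$. The trial *aborts* if it needs more than $K$ expansions. Otherwise it is *accepted* if $R\le4\epsilon\hat Z$ and *rejected* if not.

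For $K=1,2,4,\dots$, try $i=0,1,2,4,8,\dots$ until a trial is not rejected. If that trial aborts and $i>0$, bisect between it and the last rejected index, moving up after a rejection and down after an abort. Stop at the first acceptance.

**Theorem 4** *For $0<\epsilon\le1/12$, this procedure returns $\hat Z$ and $R$ with*

$$\hat Z\le Z\le\hat Z+R\le(1+4\epsilon)\hat Z$$

*after $O\big(N^*(\epsilon)\log(2+\Delta)\big)$ expansions in total. The implied constant is absolute.*

The overhead is constant whenever $Z$ is known within a constant factor, however weak the heuristic is.

## 4 Comparison on Constructed Graphs

### 4.1 Weighted best-first orders

The synthetic experiment in [11] uses the heuristics $\alpha h_{\rm soft}$. Call the order that maximizes $r_v(H^*_v)^\alpha$ the *$\alpha$-order*. It is unguided for $\alpha=0$ and is Softstar with the exact heuristic for $\alpha=1$. None of these orders has the guarantee of Theorem 4.

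**Theorem 5** *Fix $\epsilon\in(0,1)$ and $\alpha\in\mathbb R$, and use $H=H^*$ in (2).*

1. *If $\alpha<1$, there are two-state instances with $N^*(\epsilon)\le\log_2(1/\epsilon)+O(1)$ on which the $\alpha$-order needs arbitrarily many expansions to reach $\hat Z\ge Z/2$.*
2. *If $\alpha\ge1$, there are instances with $n$ states and $N^*(\epsilon)\le n$, for arbitrarily large $n$, on which it needs $\Omega(n^2)$ expansions to reach $\hat Z\ge Z/2$.*

In both cases the loss comes from re-expansion. Tollstar uses $O(N^*(\epsilon))$ expansions on these instances, since $\Delta=0$.

### 4.2 Sharpness of the factor two

**Theorem 6** *For every $\eta>0$, some instance has $\liminf_{\epsilon\to0}N_0(\epsilon)/N^*(\epsilon)\ge2-\eta$.*

Consequently, neither leading constant in Theorem 2 can be improved.

## 5 Conclusions

A\* uses one priority both to order expansions and to exclude states. In softmin search with symmetric costs, these tasks are better separated. Distance gives an order that is asymptotically within a sharp factor of two of the best, and heuristic tolls make it competitive at every accuracy.

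Symmetry is a real restriction. On a directed $n$-cycle with equal weights, following the cycle gains $n$ units per expansion in the measure of Theorem 1. Our guarantees do not cover the history-dependent graphs in the two applications of [11]. We have not optimized the constants in Theorems 3 and 4 or evaluated the algorithm empirically.

## References

[1] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

[2] R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *J. ACM*, 1985.

[3] A. Farfan, M. Ghadiri, and J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570, 2025.

[4] M. Filoche and S. Mayboroda. Universal mechanism for Anderson and weak localization. *PNAS*, 2012.

[5] L. Florescu, Y. Peres, and M. Z. Rácz. Optimal control for diffusions on graphs. arXiv:1703.09892, 2017.

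[6] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, and M. W. Mahoney. Variational perspective on local graph clustering. *Mathematical Programming*, 2019.

[7] A. Frommer and D. B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757, 2022.

[8] M. Helmert, T. Lattimore, L. H. S. Lelis, L. Orseau, and N. R. Sturtevant. Iterative budgeted exponential search. In *IJCAI*, 2019.

[9] J. Křetínský and T. Meggendorfer. Of cores: A partial-exploration framework for Markov decision processes. arXiv:1906.06931, 2019.

[10] L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 2009.

[11] M. Monfort, B. M. Lake, B. D. Ziebart, P. Lucey, and J. B. Tenenbaum. Softstar: Heuristic-guided probabilistic inference. In *NIPS*, 2015.

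[12] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015.

[13] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 2009.

[14] R. S. Varga. Orderings of the successive overrelaxation scheme. *Pacific Journal of Mathematics*, 9:925–939, 1959.

[15] B. D. Ziebart, A. Maas, J. A. Bagnell, and A. K. Dey. Maximum entropy inverse reinforcement learning. In *AAAI*, 2008.

## A Proofs

**Proof 1 (of Lemma 1)** All sums are over $S$. Put $\tau_v=\log(t_v/x_v)$ and $F_{vw}=t_vA_{vw}t_w$. Then $F$ is symmetric, and

$$\sum_wF_{vw}=t_vb_v,\qquad\sum_wF_{vw}e^{\tau_v-\tau_w}=t_v^2\,\frac{(A_Sx)_v}{x_v}. \tag{5}$$

Define

$$U(m)=\int_0^1\frac{2(\cosh\beta m-1)}{\beta}\,d\beta,\qquad\Psi=\frac12\sum_{v,w}F_{vw}\,U(\tau_v-\tau_w)\ge0.$$

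Since $\cosh\beta m-1\le\beta^2(\cosh m-1)$, we have $U(m)\le\cosh m-1$. By symmetry and (5), the initial potential satisfies

$$\Psi\le\frac12\sum_{v,w}F_{vw}(e^{\tau_v-\tau_w}-1)\le\frac12\sum_v\big(t_v(t_v+\kappa)-t_vb_v\big)=\frac{1+\kappa}2W. \tag{6}$$

*Effect of an update.* Updates with $x'_v=x_v$ may be ignored. Suppose that $\tau_v$ increases by $2z>0$, and set $m_w=\tau_v+z-\tau_w$ using the old values.

For all real $m$ and $0<\beta\le1$, we have $\sinh(\beta m)/\beta\le e^m-1$. Indeed, the left side is at most $\sinh m$ when $m\ge0$ and at most $m$ when $m<0$. Therefore, with $\psi=4(\cosh z-1)/z$,

$$U(m+z)-U(m-z)=\int_0^14\sinh(\beta z)\frac{\sinh\beta m}{\beta}\,d\beta\le\psi\,(e^m-1).$$

Apply this at $m=m_w$ and sum over $w\ne v$ with weights $F_{vw}$. The term $w=v$ may be added on the right, because $m_v=z>0$. Using (5) and $x'_v=e^{-2z}x_v$, the new potential $\Psi'$ satisfies

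$$\Psi'-\Psi\le\psi\,t_v\big[(t_v+\kappa)e^{-z}-b_v\big]. \tag{7}$$

*A scalar inequality.* Let $p=1/(e^z-1)$. Then $e^{-z}=p/(1+p)$, $\phi(p)=1/z$ and $\psi=2z\phi'(p)$. For every $c\ge0$, concavity of $\phi$ gives

$$\begin{aligned}\psi(1+c)\big[(1+c)e^{-z}-c\big]&=2z\phi'(p)\Big[(p-c)-\frac{(p-c)^2}{1+p}\Big]\\&\le2z\big(\phi(p)-\phi(c)\big)=2-2z\phi(c).\end{aligned}\tag{8}$$

If $\kappa=0$, take $c=b_v$. Then (7) and (8) give $\Psi'-\Psi\le2-2z\phi_v$.

If $\kappa=1$, take $c=b_v/2$. The right side of (7) is then the left side of (8) multiplied by $4t_v/(t_v+1)\in[2,4]$. Since $2\phi(b_v/2)\ge\phi_v$, we obtain $\Psi'-\Psi\le8-2z\phi_v$.

Sum over the updates, and use (6) and $\Psi\ge0$. ∎

**Proof 2 (of Theorem 1)** Every state has a neighbor, so $r$ never vanishes and $y=Gr>0$. Initially $y=D\ge AD$. By (1), expanding $v$ changes only $y_v$, replacing it by $y_v-r_v=(Ay)_v$. Lemma 1 with $\kappa=0$ therefore applies to the restriction of $y$ to $S$.

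If $S=V$ and $r_v$ is maximal, then $y_v=(Gr)_v\le t_vr_v$. The expansion multiplies $y_v$ by at most $1-1/t_v=e^{-1/\phi_v}$, so it increases the sum by at least one. ∎

**Proof 3 (of Theorem 2)** Since $G$ and $H$ are positive, each $y_v=(Gr)_v$ is within fixed factors of $H^\top r$. For $S=V$, the sum in Theorem 1 thus equals $\Phi\log(1/H^\top r)+O(1)$, uniformly over orders.

If (2) holds, then $H^\top r\le\epsilon Z$, and the first part of Theorem 1 gives the lower bound. If (2) fails and $\epsilon\le1$, then $H^\top r>\epsilon(Z-H^\top r)$, so $H^\top r>\epsilon Z/2$. By the second part, this can remain true for at most $\Phi\log(1/\epsilon)+O(1)$ unguided expansions. ∎

**Proof 4 (of Lemma 2)** Regard $a_v$ as a sum over paths from $s$ to $v$, with each toll shared among those paths in proportion to their weights. Call a path *inner* if all its states lie in $S$, and *outer* otherwise. At most $\xi_w$ weight first becomes outer at $w$. Since $AH\le H$, propagation cannot increase the $H$-weighted total of outer weight. Outer paths therefore contribute at most $X(S)$ to $R$.

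Let $c\le a$ be the inner waiting weight, and let $R_{\rm in}$ be the contribution of inner paths to $R$.

*Phases.* For $j\ge0$, put $\theta_j=2^{-j}$. Phase $j$ ends at the first moment when $\max a<\theta_j$, and phase $j+1$ then begins. Phases may be empty. Every pop in phase $j$ has $a_v\ge\theta_j$. The vector $c^j$ of inner weights at the start of phase $j$ satisfies $c^j\le2\theta_j\mathbf1$. Tolls only reduce path weights, so:

- (i) the total inner weight ever popped at $v$ is at most $D_v$;
- (ii) the inner weight arriving at $v$ after phase $j$ begins is at most $((G_S-I)c^j)_v\le2\theta_jb_v$.

*Potential.* On $S$, define

$$\pi^j=\min\{H,\ \lambda t/\theta_j,\ \lambda D/\theta_j^2\},\qquad\pi^{-1}=0.$$

Each of the three vectors dominates its image under $A_S$, so $A_S\pi^j\le\pi^j$. A pop of $v\in S$ in phase $j$ pays a fraction $f$ of its weight as toll, where $fH_v\le\lambda/\theta_j$. It changes $R_{\rm in}+(\pi^j)^\top c$ by

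$$c_v\big[fH_v+(1-f)(A_S\pi^j)_v-\pi^j_v\big].$$

There are three cases.

- If $\pi^j_v=H_v$, the change is nonpositive.
- If $\pi^j_v=\lambda t_v/\theta_j$, it is again nonpositive, because $(A_S\pi^j)_v\le\lambda b_v/\theta_j=\pi^j_v-\lambda/\theta_j$.
- Otherwise $D_v/\theta_j<t_v$, and the change is at most $c_v\lambda/\theta_j\le\lambda t_vc_v/D_v$.

By (i), changes of the third kind total at most $\lambda W$. Accounting also for the changes of phase,

$$R_{\rm in}\le\lambda W+\sum_{v\in S}\sum_{j\ge0}c^j_v(\pi^j_v-\pi^{j-1}_v). \tag{9}$$

*The terms for one state.* Fix $v$. Each term with $\theta_j>D_v/t_v$ is at most $2\lambda D_v/\theta_j$, so these terms sum to at most $4\lambda t_v$.

In the remaining phases, $\pi^j_v=\min\{H_v,\lambda t_v/\theta_j\}$. Apart from the first, these phases contribute only when $\lambda t_v/H_v<\theta_{j-1}\le D_v/t_v$. Their nonzero terms therefore lie in an interval $\mathcal J$ with

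$$|\mathcal J|\le2+\frac1{\log2}\log^+\frac{D_vH_v}{\lambda t_v^2},$$

and each is at most $\lambda t_vc^j_v/\theta_j$. We claim that

$$\sum_{j\in\mathcal J}t_vc^j_v/\theta_j\le4t_v+16\phi_v|\mathcal J|. \tag{10}$$

If $b_v\ge1$, each summand is at most $2t_v\le4\phi_v$, which proves (10).

If $b_v<1$, cut $\mathcal J$ after each phase in which $v$ is popped. On a piece $\{i+1,\dots,i+k\}$, the values $c^j_v$ are nondecreasing, so

$$\sum_{j=i+1}^{i+k}c^j_v/\theta_j\le2c^{i+k}_v/\theta_{i+k}\le4.$$

Unless this is the first piece, $v$ was emptied during phase $i$, and (ii) gives $c_v^{i+k}\le2\theta_ib_v$. The sum is then at most $4\min\{1,2^kb_v\}$.

We have $\min\{1,2^kb_v\}\le2k\phi_v$. This is trivial for $b_v=0$. If $2^k\le\sqrt{1+1/b_v}$, then $2^kb_v\le\phi_v$ by (3). Otherwise, taking logarithms gives $2k\phi_v\log2>1$. Summing over the pieces and using $t_v<2$ proves (10).

Substituting in (9), with $\phi_v\le t_v$ and $16/\log2<24$, yields

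$$R_{\rm in}\le\lambda\Big(41W+24\sum_{v\in S}\phi_v\log^+\frac{D_vH_v}{\lambda t_v^2}\Big)\le41\lambda L_\lambda(S).\qquad∎$$

**Proof 5 (of Lemma 3)** Here $u$, $r$ and $y$ denote final values.

*Exit weight.* Pad $G_S$ with zeros outside $S$. Splitting paths at their first state outside $S$ gives $G\xi=D-G_S\delta_s$. Let $f=G(2r-\xi)$. Outside $S$, we have $f=2y-D>0$. On $S$, we have $(I-A)f=2r$, so

$$f_S=G_S\big(2r_S+A_{S,V\setminus S}f_{V\setminus S}\big)\ge0.$$

Since $(I-A)H\ge0$, it follows that $2B-X(S)=H^\top(I-A)f\ge0$.

*Torsion.* If $S$ is empty we are done. Otherwise, every state of $S$ was expanded, so $|S|\le N$. Also $D_v/y_v\ge2$ on $S$. Theorem 1 and $\phi_v\ge t_v-1$ give $(W-N)\log2\le2N+W/2$. Hence $W\le14N$.

*Logarithmic terms.* For $\eta>0$, define $\zeta$ on $S$ by

$$(1+1/t_v)\zeta_v=(A_S\zeta)_v+r_v+\eta. \tag{11}$$

The Neumann series for this system converges, and its solution is positive. Multiply (11) by $H_v$, sum over $S$, and use $A_SH_S\le H_S$ to obtain

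$$\sum_{v\in S}H_v\zeta_v/t_v\le B_\eta:=B+\eta\sum_{v\in S}H_v. \tag{12}$$

Replay the sequence, writing $\tilde u$ and $\tilde r$ for the current values. The vector $z=u-\tilde u\ge0$ satisfies $(I-A)z=\tilde r-r$. Thus $z\ge Az-r$ initially, and expanding $v$ lowers $z_v$ to exactly $(Az)_v-r_v$. Adding (11) and using $z\ge0$ shows that $x=z_S+\zeta$ meets the hypotheses of Lemma 1 with $\kappa=1$. Hence

$$\sum_{v\in S}\phi_v\log(1+u_v/\zeta_v)\le8N+W\le22N. \tag{13}$$

Since $D_v\le2u_v$ on $S$,

$$\log^+\frac{D_vH_v}{\lambda t_v^2}\le\log\Big(1+\frac{u_v}{\zeta_v}\Big)+\log\Big(1+\frac{2\zeta_vH_v}{\lambda t_v^2}\Big).$$

For the last term, use $\phi_v\le t_v$, Jensen's inequality with weights $t_v/W$, and (12):

$$\sum_{v\in S}\phi_v\log\Big(1+\frac{2\zeta_vH_v}{\lambda t_v^2}\Big)\le W\log\Big(1+\frac{2B_\eta}{\lambda W}\Big)\le14N\log\Big(1+\frac{B_\eta}{7\lambda N}\Big).$$

The second inequality holds because the middle expression increases with $W$. Add (13) and $W\le14N$, and let $\eta\to0$. The lemma's final inequality follows from $\log(1+x)\le x$. ∎

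**Proof 6 (of Theorem 3)** Lemma 3 gives $E_\lambda\le36\lambda N+4B$ for every nonempty sequence. For the empty sequence, $S=\emptyset$ gives $E_\lambda\le H_s=B$. This proves the first inequality. The third follows from (4) and Lemma 2.

For the second, let $u'$ record the weights propagated by Algorithm 1, and replay its $M$ expansions without tolls. Expanding $v$ sets $u_v$ to $(\delta_s+Au)_v$, whereas the algorithm sets $u'_v$ to at most $(\delta_s+Au')_v$. By induction, $u\ge u'$. At termination, the vector of total tolls is $\delta_s-(I-A)u'$. Therefore $R-H^\top r=H^\top(I-A)(u-u')\ge0$. ∎

**Proof 7 (of Theorem 4)** An accepted output is correct by (4). Let $N=N^*(\epsilon)$, which is at least one. An optimal sequence has $B\le\epsilon Z$. By Lemmas 2 and 3 and (4), a complete run at any price satisfies

$$R\le2\epsilon Z+41\lambda N\Big(36+14\log\Big(1+\frac{\epsilon Z}{7\lambda N}\Big)\Big),\qquad M\le1476N+\frac{84\epsilon Z}\lambda. \tag{14}$$

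Since $x\log(1+1/x)\to0$ as $x\to0$, there is an absolute $c_0>0$ such that $\lambda\le c_0\epsilon Z/N$ implies $R\le3\epsilon Z$. In that case $\hat Z\ge3Z/4$ and $R\le4\epsilon\hat Z$. A trial at such a price is never rejected.

Let $i^*\ge0$ satisfy $Z\le2^{-i^*}\bar Z<2Z$, and suppose that $K\ge\max\{2952,\,336/c_0\}\,N$.

- For $i\le i^*$, (14) gives $M\le1476N+K/2\le K$, so the trial does not abort.
- For $i\ge i^*$, we have $\lambda\le c_0\epsilon Z/N$, so the trial is not rejected.

Thus trial $i^*$ is accepted, all rejections lie below it, and all aborts lie above it. The search finds an accepted trial, so the final budget is $O(N)$.

At any budget, rejection requires $\lambda>c_0\epsilon Z/N$, and hence $i=O(1+\Delta+\log^+(N/K))$. That budget therefore uses $O(\log(2+\Delta+\log^+(N/K)))$ trials, each with at most $K$ expansions. Summing over the powers of two up to $O(N)$ gives $O(N\log(2+\Delta))$. ∎

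**Proof 8 (of Theorem 5)** With $H=H^*$, test (2) reads $Z-\hat Z\le\epsilon\hat Z$.

*Case $\alpha<1$.* Take states $s$ and $v$ with $A_{ss}=1/2$, $A_{sv}=A_{vs}=\gamma$ and $q_v=1$, all other weights being zero. Then $H^*_s=2\gamma H^*_v$ and $Z=2\gamma/(1-2\gamma^2)$. Expanding $s$ exactly $j$ times and then $v$ gives $\hat Z=2\gamma(1-2^{-j})$. This proves the bound on $N^*(\epsilon)$ for small $\gamma$.

The $\alpha$-order has $\hat Z=0$ until it expands $v$. After $j$ expansions of $s$, it can do so only if $2^{-j}(2\gamma)^\alpha\le2\gamma$. The least such $j$ tends to infinity as $\gamma\to0$.

*Case $\alpha\ge1$.* Take states $s,v_1,\dots,v_k,w_1,\dots,w_k$, and let $p_i=1+i/k$. Give the edge $sv_i$ weight $\gamma p_i$. Give weight $\gamma$ to each edge $v_iw_1$, each edge $w_jw_{j+1}$, and the edge from $w_k$ to the goal. For fixed $k$ and $\gamma\to0$,

$$D_{v_i}\sim\gamma p_i,\qquad H^*_{v_i}\sim\gamma^{k+1},\qquad H^*_{w_j}\sim\gamma^{k+1-j}.$$

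Expanding the $n=2k+1$ states once each, in the order listed, captures $(1-o(1))Z$. Hence $N^*(\epsilon)\le n$ for small $\gamma$.

After $s$ is first expanded, each $v_i$ not yet expanded holds weight between $\gamma p_i$ and $D_{v_i}$. For small $\gamma$, the $\alpha$-order therefore first expands these states in decreasing order of $i$.

While the weight released by the first expansion of $v_i$ waits at $w_j$, that state holds at least $p_i\gamma^{j+1}$. Its priority exceeds that of any not yet expanded $v_l$ by a factor of at least

$$(1-o(1))\,(p_i/p_l)\,\gamma^{j(1-\alpha)}>1.$$

So all of $w_1,\dots,w_k$ are expanded between the first expansions of consecutive states $v_i$. Paths beginning with $sv_i$ carry at most $2Z/k$ in total. Reaching $Z/2$ therefore requires expanding at least $k/4$ of the $v_i$, which takes at least $k(k/4-1)$ expansions. ∎

**Proof 9 (of Theorem 6)** Let $m$ be large, $k=m^2$ and $\gamma=2^{-m}$. Give $s$ a self-loop of weight $1/2$, an edge to the goal, and $k$ leaves attached by edges of weight $\gamma$. The spectral radius is at most $1/2+\gamma\sqrt k<1$. Use any consistent heuristic.

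Suppose that $s$ holds weight $x$ and the leaves are empty. After $j$ expansions of $s$, it holds $2^{-j}x$ and each leaf holds $2\gamma(1-2^{-j})x$. The unguided order therefore expands $s$ exactly $m$ times. It then expands all $k$ leaves, because meanwhile the weight at $s$ is at most $\gamma(1+2k\gamma)x<2\gamma(1-\gamma)x$. This round takes $m+k$ expansions and leaves at least $\gamma x$ at $s$ and nothing elsewhere.

A competing round expands $s$ exactly $2m$ times and then each leaf once. It leaves at most $(1+2k)\gamma^2x$ at $s$ and nothing elsewhere.

The bound $H^\top r$ never increases. As in Proof 3, certification requires $H^\top r\le\epsilon Z$ and follows from $H^\top r\le\epsilon Z/2$. Repeating each kind of round gives

$$\liminf_{\epsilon\to0}\frac{N_0(\epsilon)}{N^*(\epsilon)}\ge\frac{m+k}{2m+k}\cdot\frac{2m\log2-\log(1+2k)}{m\log2},$$

which tends to $2$ as $m\to\infty$. ∎
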